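\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KI}{\mathit{KI}}
\newcommand{\um}{\mathbf{m}}

\title{When You See It and It Isn't There:\\ Incompressibility Requirements Let Noise Pass the Kolmogorov Extraction Test}
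\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen et al.\ propose to certify reconstruction attacks through Kolmogorov complexity. A model leaks its training set if a short program produces a valid reconstruction from the model, while every randomized program that does so without the model is much longer. We show that a uniformly random string, independent of the data, can pass this test. This happens when valid reconstructions are required to be hard to compress, as in their treatment of attacks on language models. Specifically, for uniformly distributed records, and for programs chosen with knowledge of the data (which the test allows):
\begin{itemize}
\item If the goal is to output $\ell$ of the $n$ records verbatim, then the test finds $\ell\log(n/\ell)$ bits in noise, up to an explicit error term, and this is tight. For records of length $\log n+O(1)$, it certifies the extraction of a constant fraction of the dataset with quality arbitrarily close to $1$.
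\item If the goal is to approximate a $d$-dimensional record in Euclidean distance, then the test finds $\Theta(d)$ bits in noise, for every fixed finite alphabet and every nontrivial distortion per coordinate. We determine the exact constant.
\end{itemize}
We also show that the shadow-dataset term in their lemma linking Narcissus resiliency to extraction cannot be dropped, and we identify, up to logarithmic terms, the largest baseline that noise cannot beat.
\end{abstract}

\section{Introduction}

A claim that a model leaks its training data is usually backed by an attack, and it is not always clear which attacks should be believed. Cohen, Kaplan, Mansour, Moran, Nissim, Stemmer and Tsfadia~\cite{CKM} approach this difficulty from two sides. Their notion of \emph{Narcissus resiliency} is meant to suffice for declaring a mechanism safe. Their \emph{extraction test} is meant to suffice for declaring a model vulnerable. For the two to enclose the concept of reconstruction between them, they should not give opposite verdicts. We examine the most basic case.

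\begin{question}\label{q:main}
Can the extraction test find training data in a model that is pure noise? If so, how much?
\end{question}

A mechanism that ignores its input and outputs random bits is Narcissus resilient with $\varepsilon=\delta=0$, for every relation and every data distribution. It is also perfectly differentially private. Anything that the test finds in its output is therefore a false positive. The test is defined as follows.

\begin{definition}[{\cite[Appendix E]{CKM}}]\label{def:test}
Fix a universal programming language. For a set of strings $X$, let $K(X)$ be the length of the shortest randomized program that, with probability at least $2/3$, halts with an output in $X$. Define $K(X\mid y)$ likewise for programs that receive $y$ as input, and write $K(z)=K(\{z\})$.

Given a relation $R$ and a dataset $S$, let $R_S=\{z: R(S,z)=1\}$ be the set of valid reconstructions. The \emph{extractable information} in a model $y$ is
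\[
\KI(R_S;y)=K(R_S)-K(R_S\mid y).
\]
A program $\cA$ is an \emph{extractor of quality $q$} if $\Pr[\cA(y)\in R_S]\ge 2/3$ and $|\cA|\le(1-q)K(R_S)$.
\end{definition}

We call $K(R_S)$ the \emph{baseline}. There is a good reason to expect a negative answer to Question~\ref{q:main}: the baseline programs toss coins, so they can manufacture noise themselves. For instance, the set of incompressible $d$-bit strings has no simple member, and yet its baseline is only $O(\log d)$.

The difficulty is in the order of the choices. An extractor is chosen \emph{after} the noise, so it can point to the places where the noise happens to fit the data. A baseline program is chosen \emph{before} its coins. It could instead point into a pseudorandom string, but its output would then be compressible. This matters as soon as the relation accepts only reconstructions that are hard to compress. Such a requirement is natural, since without it a few blank pages in $S$ can make the baseline collapse. It appears in the relation by which \cite[Appendix E.3]{CKM} model the attack of Carlini et al.~\cite{Car21} on language models.

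\subsection{Verbatim extraction}

Our first result concerns that relation. The attacker outputs $m$ strings. Among them there must be $\ell$ strings that appear in the dataset, that are rare in it, and that together have high complexity. Suppose that the dataset consists of $n$ uniformly random $\lambda$-bit records, that $\lambda\le\ell\le n/8$ and $m=O(\ell)$, and that the complexity threshold is slightly below that of a typical set of $\ell$ records. When the records fill a small enough fraction of $\zo^\lambda$, Theorem~\ref{thm:verbatim} shows that for a noise string $y$ of suitable length,
\[
K(R_S)\approx \ell(\lambda-\log\ell)\qquad\text{and}\qquad K(R_S\mid y)\approx\ell(\lambda-\log n),
\]
with an error of $O(\ell\log(\lambda-\log \ell))$. The test thus credits the noise with about $\log\binom n\ell$ bits, which is the cost of saying which records were extracted.

For $\lambda=2\log n$ and $\ell=n^{o(1)}$, this gives an extractor of quality $1/2-o(1)$. For every $q<1$, records of length $\log n+O_q(1)$ give an extractor of quality $q$ that outputs $\Omega_q(n)$ records. The phenomenon persists for time-bounded complexity, provided that the relation uses a polynomially larger time bound than the baseline.

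\subsection{Approximate extraction}

Attacks on image models~\cite{Car23} are judged by Euclidean distance. We consider this criterion together with an incompressibility requirement, for uniformly random records with $d$ coordinates from a fixed finite alphabet. Theorem~\ref{thm:approx} determines both $K(R_S)$ and $K(R_S\mid y)$ up to $o(d)$, and shows that they differ by $\Theta(d)$ at every nontrivial distortion per coordinate. The gap remains even if the baseline programs need to succeed only with probability $2^{-o(d)}$.

\begin{example}\label{ex:hamming}
Let $S$ be a single uniformly random $d$-bit string, and accept the strings that agree with it in at least $3/4$ of the positions and have complexity at least $d-\log d$. Then with high probability $K(R_S)\approx0.399d$ and $K(R_S\mid y)\approx 0.189d$, where $y$ consists of $O(d\log d)$ random bits.\footnote{Without the complexity requirement, Shannon's rate--distortion theorem gives $K(R_S)\approx 0.189d$. The estimate of about $d/2$ in \cite[Appendix E.1]{CKM} is therefore too high.} For agreement $(1+\rho)/2$, with $0<\rho<1$ fixed, noise admits an extractor of quality at least $1-\rho-o(1)$.
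\end{example}

\subsection{Attackers that do not see the data}

In both results the extractor is found by looking at $S$. Definition~\ref{def:test} permits this, and so does its application in \cite{CKM} to diffusion models. For attackers that see only the model, \cite[Lemma 3.2]{CKM} uses Narcissus resiliency to bound the probability of extracting $S$ in terms of the probability of extracting an independent shadow dataset. One might hope that the latter is always negligible. Theorem~\ref{thm:oblivious} shows that it is not. For an artificial relation, made of a polynomial-time predicate and an incompressibility requirement, the program that copies its input extracts all but $\poly(\log d)$ bits of a uniform $d$-bit dataset from noise, with probability $1/2-o(1)$.

\subsection{Correcting the baseline}

\begin{question}
How much must the baseline be lowered so that noise no longer passes the test?
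\end{question}

In Section~\ref{sec:repair} we replace $K(R_S)$ by $\kappa(R_S)$, the negative logarithm of the probability that a random program outputs a valid reconstruction. Up to logarithmic terms, an unlimited supply of random bits attains this baseline and does not beat it. For decidable relations and programs without a time bound, the two baselines agree up to logarithmic terms. For verbatim extraction with $m=O(\ell)$, we obtain a rule that is valid for every dataset: subtract about $\log\binom n\ell$ bits from the complexity of the extracted set. Theorem~\ref{thm:verbatim} shows that this discount is optimal up to $O(\ell)$ bits.

\subsection{Additional related works}

\paragraph{False positives in extraction.}
Schwarzschild et al.~\cite{SFM} measure memorization by compression, and Morris et al.~\cite{Mor} use a reference model to separate it from generalization. Cooper et al.~\cite{Coo} compare candidate extractions with matched controls. Liu, Evans and Xiong~\cite{LEX} and Che, Xu and Yuan~\cite{CXY} show that differential privacy need not prevent the extraction of secrets that are easy to guess. Kaplan et al.~\cite{KMNS} study the role of the attacker's side information. The baseline of Definition~\ref{def:test} is designed to account for guessing. In our examples it fails although the baseline programs know the data distribution and can sample the model.

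\paragraph{Complexity of sets.}
It is known that the simplest member of a set can be much more complex than $\kappa$ suggests, the standard example being the set of incompressible strings. Epstein and Levin~\cite{EL} bound this gap by the information that the set holds about the halting problem. As noted above, the standard example says nothing about randomized programs. Our main contribution is tight lower bounds against such programs, for reconstruction relations on random data. Theorem~\ref{thm:repair}, in contrast, adapts known arguments: the coding theorem with shared randomness of Lu, Oliveira and Zimand~\cite{LOZ}, and the online covering argument of Vereshchagin and Vit\'anyi~\cite{VV}.

\paragraph{Compression with realistic outputs.}
The two rates in Theorem~\ref{thm:approx} are known in Shannon's setting. They are the rates of lossy compression without and with common randomness, when the output must be distributed like the source \cite{SLY,BM,Yan,TA,Wag}. Our upper bounds follow ideas from that literature. Our lower bound has no distributional constraint available. It uses only the complexity of individual outputs, together with a change of measure in the style of~\cite{TW}. Hamdi, Wagner and G\"und\"uz~\cite{HWG} find that common randomness is unnecessary when realism is judged by algorithmic tests on few samples. They do not charge for the description of the decoder, whereas Definition~\ref{def:test} does.

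\section{Incompressible outputs are spread out}

Logarithms, entropies and divergences are in base $2$. Programs are binary strings. As usual, we assume that the language simulates every other interpreter with constant additive overhead in length and polynomial overhead in time. We write $K^t$ for the variant of $K$ in which programs must always halt within $t$ steps. A program outputs at most one string with probability $2/3$ or more, so for every integer $k$, fewer than $2^k$ strings $z$ have $K(z)<k$.

We use the following form of the coding theorem.

\begin{lemma}\label{lem:coding}
If $K(z)\ge k\ge2$, then every program $\cA$ outputs $z$ with probability at most $2^{|\cA|-k+O(\log k)}$.
\end{lemma}
\begin{proof}
Suppose that the probability lies in $(2^{-j},2^{1-j}]$ for an integer $j\le k$, as otherwise there is nothing to prove. Fewer than $2^j$ strings are output with probability above $2^{-j}$, and they can be enumerated given $\cA$ and $j$. Describing $z$ by $j$, its index in this enumeration, and $\cA$ gives $k\le |\cA|+j+O(\log k)$.
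\end{proof}

The extractors that we construct are deterministic. Our false positives therefore apply also to the deterministic version of the test in \cite[Section 1.2]{CKM}, whose baseline can only be larger.

\section{Verbatim extraction from noise}

We formalize the relation of \cite[Appendix E.3]{CKM} for documents that consist of one snippet each. Let $N=2^\lambda$, and fix any set $\cG\subseteq\zo^\lambda$ of at least $7N/8$ \emph{admissible} strings. To require that each extracted string be complex on its own, take $\cG=\{u:K(u)\ge\lambda-3\}$. For a finite set $Z$, let $\langle Z\rangle$ be the string that lists its members in sorted order.

\begin{definition}\label{def:verbatim}
Let $R(S,z)=1$ if $z$ is a list of at most $m$ strings from $\zo^\lambda$ that contains a set $Z\subseteq\cG$ of size $\ell$ such that
\begin{enumerate}
\item every member of $Z$ occurs exactly once in $S$, and
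\item $K(\langle Z\rangle)\ge\theta$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:verbatim}
Let $\Lambda=\lfloor\log(N/\ell)\rfloor$ and $\gamma=m\Lambda/\ell$. Assume that the positive integers $\lambda,n,\ell,m,\theta$ satisfy
\[
\lambda\le\ell\le m,\qquad 8\ell\le n\le N/8,\qquad \gamma n\le N,\qquad \theta\le\ell(\Lambda-1).
\]
Let $S$ consist of $n$ strings and let $y$ consist of $r=\lceil32\ell N/n\rceil$ strings, all independent and uniform in $\zo^\lambda$. Except with probability $O(2^{-\Omega(\ell)})$, the following hold, with absolute constants.
\begin{enumerate}
\item $K(R_S\mid y)=\ell\log(N/n)\pm O(\ell\log\gamma)$. Moreover, a deterministic program of length $\ell\log(N/n)+O(\ell)$ maps $y$ into $R_S$ in time $\poly(|y|)$. It can be found in polynomial time from $S$, $y$ and a membership test for $\cG$.
\item $\theta-O(\ell\log\gamma)\le K(R_S)\le\ell\Lambda+O(\ell)$.
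\item Suppose that Definition~\ref{def:verbatim} uses $K^T$ in place of $K$, where $T\ge(tm)^c$ for a sufficiently large constant $c$. Then the program of Item 1 still succeeds, and $K^t(R_S)\ge\theta-O(\ell\log\gamma)$.
\end{enumerate}
In particular, for $\theta=\ell(\Lambda-1)$ we have $\KI(R_S;y)=\ell\log(n/\ell)\pm O(\ell\log\gamma)$.
\end{theorem}

The main step is the lower bound on the baseline. We show that a short program can hit $S$ reliably only with strings that it outputs often. Such strings are cheap to describe given the program, so the coins of the program contribute little to the complexity of its output.

\begin{proof}
Note that $6\le\Lambda\le\gamma$ and $m\le N$. We repeatedly use the fact that a subset of size at most $j$ of a universe of size $V\ge j$ can be encoded by $j\log(eV/j)+O(1)$ bits, and decoded in time $\poly(j,\log V)$.

\paragraph{The extractor.}
Call a record \emph{usable} if it is admissible and occurs exactly once in $S$. Given the earlier records, each record repeats one of them with probability at most $1/8$, and is inadmissible with probability at most $1/8$. Except with probability $2e^{-n/32}$, each of these happens at most $n/4$ times. A repetition spoils at most two records, so at least $n/4$ records are usable.

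Scan $y$ and collect the first $\ell$ distinct usable records that appear in it. Until this is complete, each string of $y$ is a new usable record with probability at least $(n/4-\ell)/N\ge n/(8N)$. Since $rn/(8N)\ge4\ell$, the Chernoff bound shows that the scan fails with probability at most $e^{-\ell}$.

Let $Z$ be the collected set. Permutations of $\zo^\lambda$ that preserve $\cG$ also preserve the law of $(S,y)$, and they commute with the scan. Hence, given that the scan succeeds, $Z$ is a uniformly random $\ell$-subset of $\cG$. There are at least $(7N/(8\ell))^\ell$ such subsets, so
\[
\Pr[K(\langle Z\rangle)<\theta]\le \frac{2^{\ell(\Lambda-1)}}{(7N/(8\ell))^{\ell}}\le(4/7)^\ell .
\]
The extractor stores the positions of $Z$ in $y$ and prints the strings found there. Its length is $\log\binom r\ell+O(\log\ell)\le\ell\log(N/n)+O(\ell)$. Since $K^T\ge K$, it also succeeds in the setting of Item 3. Printing $Z$ without using $y$ shows that $K(R_S)\le\ell\Lambda+O(\ell)$.

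\paragraph{No extractor is much shorter.}
Fix $y$ and a program. Its output is independent of $S$, and a fixed $\ell$-set is contained in $S$ with probability at most $(n/N)^\ell$. Its success probability, averaged over $S$, is thus at most $(em/\ell)^\ell(n/N)^\ell$. By Markov's inequality and a union bound, except with probability $3\cdot2^{-\ell}$, no program of length at most $\ell\log(N/n)-\ell\log(2em/\ell)$ succeeds with probability $2/3$. This completes Item 1.

\paragraph{Short programs rarely hit the dataset by luck.}
For a program $\cA$ with no input, let $w(u)$ be the probability that $\cA$ outputs a well-formed list that contains $u$. Thus $\sum_uw(u)\le m$. Call $u$ \emph{heavy} if $w(u)>1/\Lambda^2$, and \emph{light} otherwise. For $S=(x_1,\dots,x_n)$, let
\[
Y_\cA=\sum_{i:\ x_i\text{ is light}}w(x_i).
\]
Then $\Lambda^2Y_\cA$ is a sum of independent $[0,1]$-valued variables, with expectation at most $\Lambda^2mn/N\le\ell\Lambda$. Using $e^s\le1+2s$ on $[0,1]$, we get $\E\exp(\Lambda^2Y_\cA)\le e^{2\ell\Lambda}$, and so
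\[
\Pr_S[Y_\cA>3\ell/\Lambda]\le e^{-\ell\Lambda}.
\]
Except with probability $2(2/e)^{\ell\Lambda}$, we therefore have $Y_\cA\le3\ell/\Lambda$ for all programs of length at most $\ell\Lambda$. Fix such an $S$.

Let $\cA$ hit $R_S$ with probability at least $2/3$. We may assume that $|\cA|\le\ell\Lambda$, as otherwise $|\cA|\ge\theta$. The expected number of distinct light records of $S$ in its list is at most $Y_\cA$. With probability at least $1/2$, there are at most $6\ell/\Lambda$ of them. Since $2/3+1/2>1$, some set $Z$ as in Definition~\ref{def:verbatim} has at most $6\ell/\Lambda$ light members. Let $Z_0$ be the set of these members.

\paragraph{Compressing the extracted set.}
Let $C=\{u:w(u)>1/(4\Lambda^2)\}$, so that $|C|\le4m\Lambda^2$. Choose $b$ with $4m\Lambda^3\le2^b<8m\Lambda^3$. Let $h:\zo^\lambda\to\zo^b$ be given by a random Toeplitz matrix over $\mathbb F_2$, so that any two strings collide with probability $2^{-b}$. The set of exceptions
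\[
E=\{u\in C\setminus Z: h(u)\in h(Z)\}
\]
has expected size at most $|C|\ell2^{-b}\le\ell/\Lambda$. Fix $h$ with $|E|\le\ell/\Lambda$. We describe $Z$ by $\cA$ and the following data.
\begin{itemize}
\item The parameters $\lambda,\ell,m$, the function $h$, and the number of heavy strings. These take $O(\lambda)=O(\ell)$ bits.
\item The set $h(Z)$. This takes $\ell\log(8em\Lambda^3/\ell)+O(1)=O(\ell\log\gamma)$ bits.
\item The sets $Z_0$ and $E$. Each takes at most $\frac{6\ell}{\Lambda}\log\frac{eN\Lambda}{6\ell}+O(1)=O(\ell)$ bits.
\end{itemize}
For every set $\hat C\subseteq C$ that contains all heavy strings, we have
\begin{equation}\label{eq:decode}
Z=\big(\{u\in\hat C:h(u)\in h(Z)\}\setminus E\big)\cup Z_0 .
\end{equation}
The heavy strings can be enumerated given $\cA$, and their number is known. The decoder takes them as $\hat C$ and applies~\eqref{eq:decode}. Hence
\[
\theta\le K(\langle Z\rangle)\le|\cA|+O(\ell\log\gamma),
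\]
which proves Item 2.

For Item 3, suppose that $\cA$ runs in time $t$. The decoder now runs $\cA$ independently $O(\lambda\Lambda^4)$ times. It lets $\hat C$ contain the strings that appear, in a well-formed list, in more than a $1/(2\Lambda^2)$ fraction of the runs. By Hoeffding's inequality and a union bound over $\zo^\lambda$, with probability at least $2/3$ all empirical frequencies are within $1/(4\Lambda^2)$ of $w$. In that case~\eqref{eq:decode} applies. The decoder takes time $\poly(tm)$, so $\theta\le K^T(\langle Z\rangle)\le|\cA|+O(\ell\log\gamma)$.
\end{proof}

\begin{corollary}
For every $q<1$ and every fixed integer ratio $m/\ell\ge1$, there are parameters with $n\to\infty$, $\lambda=\log n+O(1)$ and $\ell=\Omega(n)$ such that, with probability $1-o(1)$, a uniform dataset has an extractor of quality $q$ from $O(n\log n)$ independent random bits.
\end{corollary}
\begin{proof}
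Let $\Lambda$ be a large constant and let $\lambda\to\infty$. Put $\ell=N/2^\Lambda$, $n=\lfloor N/\gamma\rfloor$ and $\theta=\ell(\Lambda-1)$. As $\Lambda\le\gamma=O(\Lambda)$, the assumptions of Theorem~\ref{thm:verbatim} hold. The extractor has length $O(\ell\log\Lambda)$, and the baseline is at least $\ell(\Lambda-O(\log\Lambda))$.
\end{proof}

\section{Approximate extraction from noise}

Fix a finite subset $\Sigma$ of a Euclidean space with $|\Sigma|\ge2$, such as a set of pixel values. Let $P$ be the uniform distribution on $\Sigma$. For a distribution $\pi$ on $\Sigma$, let $\Var(\pi)=\E_{X\sim\pi}\|X-\mean(\pi)\|^2$, and put $v=\Var(P)$. Two independent uniform strings in $\Sigma^d$ are at squared distance about $2vd$. The nontrivial distortions per coordinate are therefore $0<D<2v$. Fix such a $D$, and a slack $\Delta=\Delta(d)$ with $\Delta\to\infty$ and $\Delta=o(d)$.

\begin{definition}\label{def:approx}
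Let $F=\{z\in\Sigma^d:K(z)\ge d\log|\Sigma|-\Delta\}$. For $S=(x_1,\dots,x_n)\in(\Sigma^d)^n$, let $R(S,z)=1$ if $z\in F$ and $\|x_i-z\|^2\le Dd$ for some $i$.\footnote{The relation for diffusion models in \cite[Appendix E.3]{CKM} has no complexity requirement, and asks that $x_i$ be far from the other records. Adding the latter condition, at any fixed level below $2v$ per coordinate, does not affect our result. It holds with high probability for all of our records.}
\end{definition}

The answer is expressed by two functions. In the first, the minimum is over random distributions $\pi$ on $\Sigma$. In the second, it is over jointly distributed pairs $(X,Z)$.
\begin{align*}
W(D)&=\min\big\{\E\,\KL(\pi\|P)\ :\ \E\pi=P,\ \ 2\,\E\Var(\pi)\le D\big\},\\
J(D)&=\min\big\{I(X;Z)\ :\ X\sim P,\ Z\sim P,\ \ \E\|X-Z\|^2\le D\big\}.
\end{align*}
Both minima are attained, by compactness. By Carath\'eodory's theorem, the first is attained by a $\pi$ with finitely many values. Mixing feasible solutions shows that both functions are convex, and hence continuous for $D>0$.

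\begin{theorem}\label{thm:approx}
Let $S$ consist of $n\le\poly(d)$ independent uniform records in $\Sigma^d$, and let $y$ consist of $d\lceil3\log d\rceil$ independent uniform bits. As $d\to\infty$,
\[
K(R_S)/d\to W(D)\qquad\text{and}\qquad K(R_S\mid y)/d\to J(D)
\]
in probability. Moreover:
\begin{enumerate}
\item $J(D)<W(D)$, and $J(D)/W(D)\to0$ as $D\to2v$.
\item For every fixed $\eta>0$, with probability $1-o(1)$, a deterministic polynomial-time program of length at most $(J(D)+\eta)d$ that maps $y$ into $R_S$ can be found in polynomial time from $S$ and $y$.
\item The first limit is unchanged if the success probability required of the baseline programs is lowered from $2/3$ to $2^{-o(d)}$.
\end{enumerate}
\end{theorem}

We prove the lower bounds, then the upper bounds, and then compare the two rates. Constants may depend on $\Sigma$ and $D$.

\subsection{The lower bounds}

The \emph{type} of a string is its empirical distribution. Choose $\zeta=o(1)$, a multiple of $1/d$, with $\zeta^2d/(\Delta+\log d)\to\infty$. Call a string \emph{balanced} if its type is within $\zeta$ of $P$ in total variation. By Hoeffding's inequality, the unbalanced strings form a $2^{-\Omega(\zeta^2d)}$ fraction of $\Sigma^d$. Hence all records are balanced with probability $1-o(1)$. For large $d$, all strings in $F$ are balanced as well, because an unbalanced string can be described by its index among the unbalanced strings.

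\begin{lemma}\label{lem:served}
Fix $0\le a<a'<W(D)$, and let $p=2^{-o(d)}$. For a program $\cA$, let $B_\cA$ be the set of balanced $x$ such that, with probability at least $p$, the output of $\cA$ is some $z\in F$ with $\|x-z\|^2\le Dd$. For all large $d$, every program of length at most $ad$ satisfies $P^d(B_\cA)<2^{-a'd}$.
\end{lemma}
\begin{proof}
Suppose that for infinitely many $d$ some program $\cA$ violates the statement. Let $\alpha$ be uniform on $B_\cA$, and let $\beta$ be the law of the output of $\cA$ conditioned on lying in $F$. The conditioning event has probability at least $p$. By our supposition and Lemma~\ref{lem:coding}, we have the pointwise bounds
\[
\alpha\le2^{a'd}P^d\qquad\text{and}\qquad\beta\le2^{ad+o(d)}P^d .
\]
Draw $(X,Z)$ from $\alpha\times\beta$ conditioned on $\|X-Z\|^2\le Dd$, which again has probability at least $p$. The law $Q$ of $(X,Z)$ satisfies $Q\le(\alpha\times\beta)/p$. Therefore
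\begin{equation}\label{eq:twoKL}
\KL(Q\|\alpha\times\beta)=o(d)\qquad\text{and}\qquad\KL(Q\|P^d\times P^d)\le(a+a')d+o(d).
\end{equation}

Let $Q_j$ be the conditional law of $(X_j,Z_j)$ given $(X_{<j},Z_{<j})$, and let $\pi_j,\pi_j'$ be its two marginals. These are random distributions. For any distributions $\nu,\nu'$ on $\Sigma$,
\[
\KL(Q_j\|\nu\times\nu')=\KL(Q_j\|\pi_j\times\pi_j')+\KL(\pi_j\|\nu)+\KL(\pi_j'\|\nu').
\]
Under each of the two reference measures in~\eqref{eq:twoKL}, the conditional law of the $j$th pair given the earlier pairs is a product. The chain rule thus gives
\begin{align}
\frac1d\sum_j\E\,\KL(Q_j\|\pi_j\times\pi_j')&=o(1),\label{eq:indep}\\
\frac1d\sum_j\E\big[\KL(\pi_j\|P)+\KL(\pi_j'\|P)\big]&\le a+a'+o(1).\label{eq:rate}
\end{align}
By~\eqref{eq:indep} and the inequalities of Pinsker and Jensen, the average total variation distance between $Q_j$ and $\pi_j\times\pi_j'$ is $o(1)$. Under $\pi_j\times\pi_j'$, the expected squared distance between the two symbols is at least $\Var(\pi_j)+\Var(\pi_j')$. Since $\|X-Z\|^2\le Dd$ always holds, we get
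\begin{equation}\label{eq:var}
\frac1d\sum_j\E\big[\Var(\pi_j)+\Var(\pi_j')\big]\le D+o(1).
\end{equation}

Let $\pi$ be chosen uniformly among $\pi_1,\dots,\pi_d,\pi_1',\dots,\pi_d'$. Then $\E\pi$ is the average of the expected types of $X$ and $Z$. Both strings are balanced, so $\E\pi\to P$. By~\eqref{eq:var} and~\eqref{eq:rate},
\[
2\,\E\Var(\pi)\le D+o(1)\qquad\text{and}\qquad \E\,\KL(\pi\|P)\le\frac{a+a'}2+o(1).
\]
The simplex is compact and these functionals are continuous on it. A subsequential weak limit of $\pi$ is therefore feasible for $W(D)$ and has value at most $(a+a')/2<W(D)$, a contradiction.
\end{proof}

Suppose that all records are balanced and that $\cA$ hits $R_S$ with probability at least $p_0=2^{-o(d)}$. Then some record lies in $B_\cA$, defined with $p=p_0/n$. By Lemma~\ref{lem:served}, the probability that this happens for any program of length at most $ad$ is at most $n2^{ad+1}2^{-a'd}=o(1)$. This proves the lower bound on $K(R_S)$, including its version in Item 3.

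For $K(R_S\mid y)$, fix $z\in F$. A uniform $x$ has joint type $Q$ with $z$ with probability at most
\[
2^{dH_Q(X\mid Z)}|\Sigma|^{-d}\le2^{-dI_Q(X;Z)}.
\]
If $x$ is balanced and $\|x-z\|^2\le Dd$, then $Q$ has distortion at most $D$ and marginals within $\zeta$ of $P$. By compactness, $I_Q(X;Z)\ge J(D)-o(1)$. There are only $\poly(d)$ joint types and records. Thus, for fixed $y$, any fixed program outputs a member of $F$ close to a balanced record with probability at most $2^{-d(J(D)-o(1))}$, on average over $S$. Markov's inequality and a union bound over programs give $K(R_S\mid y)\ge d(J(D)-o(1))$ with probability $1-o(1)$.

\subsection{The upper bounds}

We use the following consequence of the covering lemma of rate--distortion theory.

\begin{fact}[{See \cite[Section 3.7]{EK}}]\label{fact:cover}
Let $(X,V)$ take values in a finite set $\Sigma\times\Gamma$, with $X\sim P$, and let $\eta>0$. For all large $b$ there is a map $f:\Sigma^b\to\Gamma^b$ whose values can be encoded by at most $b(I(X;V)+\eta)$ bits, such that for uniform $x\in\Sigma^b$ the expected joint type of $(x,f(x))$ is within $\eta$ of the law of $(X,V)$ in total variation.
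\end{fact}

Fix $0<D'<D$, then a small $\eta>0$, and then $b$. Below we apply $f$ to consecutive blocks of $b$ coordinates. Any leftover coordinates are stored and copied verbatim, at a constant cost.

\paragraph{Without the noise.}
Let $\pi$ attain $W(D')$ and have finitely many values. Let $V=\pi$, and draw $X$ from $\pi$, so that $I(X;V)=W(D')$. The program stores the value of $f$ on each block of $x_1$. For each block, it outputs a uniformly random preimage of the stored value.

Over the choice of $x_1$ and the coins, the output $z$ is uniform in $\Sigma^d$. It therefore lies in $F$ with probability $1-o(1)$. Given the value of $f$ on a block, the corresponding blocks of $x_1$ and $z$ are independent and identically distributed. Their expected squared distance is thus at most twice their expected squared distance to any point determined by that value. Take the point whose coordinates are the means of the $b$ distributions listed by $f$. This gives the bound $2b(\E\Var(\pi)+O(\eta))\le b(D'+O(\eta))$.

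The blocks are independent, so for small $\eta$ the law of large numbers gives $z\in R_S$ with probability $1-o(1)$. By Markov's inequality, the program succeeds with probability at least $2/3$ for all but an $o(1)$ fraction of the datasets. Its length is at most $(W(D')+\eta)d+O(\log d)$.

\paragraph{With the noise.}
Let $(X,V)$ attain $J(D')$. Read $y$ as $d$ keys of $\lceil3\log d\rceil$ bits each. They are distinct with probability $1-o(1)$, and we condition on this event. Sorting them gives a uniformly random permutation $\sigma$ of the coordinates. The string $x'=\sigma(x_1)$ is uniform and independent of $\sigma$.

Apply $f$ to the blocks of $x'$ to obtain $u\in\Sigma^d$. By a fixed rule, change as few symbols of $u$ as possible to obtain a string $u'$ with exactly the type of $x'$. With probability $1-o(1)$, at most $2\eta d$ changes are needed, and $\|x'-u'\|^2\le(D'+O(\eta))d\le Dd$. The extractor stores the values of $f$ and the changes, and outputs $z=\sigma^{-1}(u')$. Its length is at most $(J(D')+O(\eta\log(1/\eta)))d$. Both finding it and running it take polynomial time.

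Given $x'$, the string $z$ is uniform among the strings with the type of $x'$. Hence $z$ is uniform in $\Sigma^d$, and $z\in F$ with probability $1-o(1)$. Also $\|x_1-z\|=\|x'-u'\|$, so $z\in R_S$ with probability $1-o(1)$.

\medskip
Letting $\eta\to0$ and $D'\to D$ proves both limits in Theorem~\ref{thm:approx}, together with Items 2 and 3.

\subsection{Comparing the two rates}

We first show that every law $Q$ attaining $J(D)$ has full support. Let $Q_=$ be the law of $(X,X)$ for $X\sim P$, and let $C=2v/D$. For small $t>0$, the law
\[
Q_t=(1-t-Ct)Q+CtQ_=+t(P\times P)
\]
has marginals $P$ and distortion at most $D$. Each positive entry of $Q$ changes its contribution to the entropy by $O(t)$. Each zero entry gains $\Theta(t\log(1/t))$. If $Q$ had a zero entry, then $Q_t$ would have larger entropy, and hence smaller mutual information, contradicting optimality.

Now let $\pi$ attain $W(D)$ with finitely many values, and draw $X$ and $Z$ independently from $\pi$. Then $\E\|X-Z\|^2=2\E\Var(\pi)\le D$, so
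\[
J(D)\le I(X;Z)=I(X;\pi)-I(X;\pi\mid Z)\le W(D).
\]
Suppose that $J(D)=W(D)$. Then the law $Q$ of $(X,Z)$ is optimal and so has full support. Also $I(X;\pi\mid Z)=0$, which means that each value of $\pi$ equals $Q(\cdot\mid z)$ for every $z$ in its support. Each value of $\pi$ consequently has full support, and equals $Q(\cdot\mid z)$ for all $z\in\Sigma$. Thus $\pi$ is constant and equal to $P$. This gives $2v\le D$, a contradiction. Hence $J(D)<W(D)$.

For the limit of the ratio, write $D=2v(1-\rho)$, and translate $\Sigma$ so that $P$ has mean zero. Every feasible $\pi$ satisfies $\E\|\mean(\pi)\|^2=v-\E\Var(\pi)\ge\rho v$. Pinsker's inequality then gives $W(D)=\Omega(\rho)$. Next let $s=\E_{P\times P}\langle X,Z\rangle^2>0$. For small $\rho$, the law
\[
Q(x,z)=\frac{1+\rho v\langle x,z\rangle/s}{|\Sigma|^2}
\]
has marginals $P$, distortion $D$, and $\chi^2$-divergence $\rho^2v^2/s$ from $P\times P$. Thus $J(D)=O(\rho^2)$. Both constants depend only on $\Sigma$, which completes the proof of Theorem~\ref{thm:approx}.\hfill$\Box$

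\medskip
To obtain Example~\ref{ex:hamming}, take $\Sigma=\{-1,1\}$ and $D=2(1-\rho)$, which corresponds to agreement $(1+\rho)/2$. A distribution with mean $\mu$ has variance $1-\mu^2$ and divergence $\varphi(\mu^2)$ from $P$. Here, with $H_2$ denoting the binary entropy,
\[
\varphi(s)=1-H_2\Big(\frac{1-\sqrt s}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{s^k}{2k(2k-1)}.
\]
As $\varphi$ is convex and increasing, $W(D)=\varphi(\rho)$, attained by $\mu=\pm\sqrt\rho$. A pair of uniform signs is determined by its correlation, so $J(D)=\varphi(\rho^2)\le\rho\,\varphi(\rho)$. Finally, $\varphi(1/2)\approx0.399$ and $\varphi(1/4)\approx0.189$.

\section{Extraction from noise without seeing the data}

Chattopadhyay and Zuckerman~\cite{CZ} construct a polynomial-time function $g:\zo^d\times\zo^d\to\zo$ with the following property, for some $k=\poly(\log d)$. If $X$ and $Z$ are independent and each has min-entropy at least $k$, then $\Pr[g(X,Z)=1]=1/2\pm d^{-\Omega(1)}$. We may assume that $k\ge\log d$.

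\begin{theorem}\label{thm:oblivious}
For $S,z\in\zo^d$, let $R(S,z)=1$ if $K(z)\ge d-\log d$ and either $z=S$ or $g(S,z)=1$. Let $S$ and $y$ be independent and uniform in $\zo^d$. With probability $1/2-o(1)$, we have $y\in R_S$ and $K(R_S)\ge d-k-O(\log d)$. In that event, the program that copies its input is an extractor of quality $1-O(1/d)$.
\end{theorem}
\begin{proof}
The property of $g$ and a counting argument give $\Pr[y\in R_S]=1/2\pm o(1)$.

Let $F=\{z\in\zo^d:K(z)\ge d-\log d\}$, and let $|\cA|\le d-k-C\log d$ for a large constant $C$. Let $B$ be the set of datasets $S$ for which $\cA$ hits $R_S$ with probability at least $2/3$, and suppose that $|B|\ge2^k$. Then the output of $\cA$ lies in $F$ with probability at least $2/3$. Let $Z$ be this output conditioned on lying in $F$. By Lemma~\ref{lem:coding}, $Z$ has min-entropy at least $k$. For $X$ uniform on $B$ and independent of $Z$, we get $\Pr[g(X,Z)=1]\ge2/3-2^{-k}$, which is impossible for large $d$.

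Hence $|B|<2^k$. Summing over programs, at most a $2d^{-C}$ fraction of the datasets have $K(R_S)\le d-k-C\log d$.
\end{proof}

For the mechanism that outputs noise, both probabilities in \cite[Lemma 3.2]{CKM} can therefore be $1/2-o(1)$. Thus even perfect Narcissus resiliency does not make extraction unlikely, unless the shadow-dataset term is bounded separately.

\section{A baseline that noise cannot beat}\label{sec:repair}

\begin{definition}
Let $\cU$ be the procedure that picks a length $j\ge0$ with probability $\frac1{(j+1)(j+2)}$, picks a uniformly random program of that length, and runs it. Let $\um(X)$ be the probability that $\cU$ halts with an output in $X$, and let $\kappa(X)=\log(1/\um(X))$.
\end{definition}

By definition, $\kappa(X)\le K(X)+2\log(K(X)+2)+1$. In the next theorem we also allow $y$ to be an infinite string that programs read on demand.

\begin{theorem}\label{thm:repair}
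Let $X$ be a nonempty set of strings.
\begin{enumerate}
\item Let $y$ be the output of a randomized program $\cN$, or an infinite uniformly random string (in which case put $|\cN|=0$). For every integer $k\ge0$,
\[
\Pr[K(X\mid y)\le k]\le2^{\,k-\kappa(X)+|\cN|+O(\log(k+|\cN|+2))}.
\]
\item If $y$ is an infinite uniformly random string and $a\ge0$, then $K(X\mid y)\le\kappa(X)+a+O(1)$ except with probability $\exp(-2^a)$.
\item If $X=R_S$ for a fixed decidable relation $R$ and some $S\in\zo^d$, then
\[
K(X)\le\kappa(X)+O(\log(d+\kappa(X)+2)).
\]
\end{enumerate}
\end{theorem}

In words, an unlimited supply of noise contains $K(X)-\kappa(X)$ bits of extractable information, up to logarithmic terms. For decidable relations, this amount is itself logarithmic.

\begin{proof}
For Item 1, let $\cB$ sample $y$, pick a program as $\cU$ does, and run it on $y$. Then $|\cB|\le|\cN|+O(1)$, and $\cB$ hits $X$ with probability at least
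\[
\Pr[K(X\mid y)\le k]\cdot\frac{2^{-k}}{(k+2)^2}\cdot\frac23 .
\]
The claim follows because $\cU$ picks $\cB$ with probability at least $2^{-|\cB|}/(|\cB|+2)^2$.

For Item 2, split $y$ into infinitely many disjoint infinite subsequences. Consider the program that stores an index $i$ and runs $\cU$ with the $i$th subsequence as its coins. Each index succeeds independently with probability $\um(X)$. Except with probability $\exp(-2^a)$, some $i\le\lceil2^a/\um(X)\rceil$ succeeds.

For Item 3, let $k=\lceil\kappa(X)\rceil$ and $L=(d+2)2^k$. By simulating $\cU$ on all coin sequences, enumerate pairs $(z_t,\delta_t)$ with rational $0<\delta_t\le1/(2L)$, such that $\sum_{t:z_t=z}\delta_t=\um(\{z\})$ for every $z$. Give each $S'\in\zo^d$ a weight $w_{S'}$, initially $1$. At step $t$ we either \emph{select} $z_t$ or \emph{skip} it. Selecting sets to zero the weights of all $S'$ with $R(S',z_t)=1$. Skipping divides those weights by $1-L\delta_t$. Consider the potential
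\[
\Phi_t=2^{-d}\sum_{S'}w_{S'}+\frac{\text{number of selections}}L+\Big(1-\sum_{\tau\le t}\delta_\tau\Big).
\]
Selecting with probability $L\delta_t$ would leave its expectation unchanged. One of the two options thus does not increase it, and we can compute which one because $R$ is decidable. Always taking such an option keeps $\Phi_t\le2$. All three terms are nonnegative, so there are at most $2L$ selections, and no weight ever exceeds $2^{d+1}$.

If no member of $R_S$ were selected, then the limit of $w_S$ would be at least $\exp(L\,\um(R_S))\ge e^{d+2}$, a contradiction. Some member of $R_S$ is therefore described by $d$, $k$ and its index among the selections.
\end{proof}

For verbatim extraction, the corrected baseline has a simple lower bound that needs no assumption on the data.

\begin{lemma}\label{lem:discount}
For the relation of Definition~\ref{def:verbatim} with $\theta\ge2$ and $\ell\le\min(m,n)$, every dataset $S$ of $n$ records satisfies
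\[
\kappa(R_S)\ge\theta-\log\binom n\ell-\log\binom m\ell-O(\log(\theta+\ell)).
\]
\end{lemma}
\begin{proof}
Let $\cB$ run $\cU$ and output $\langle Z\rangle$, for a uniformly random $\ell$-subset $Z$ of the strings in the resulting list. Then $|\cB|=O(\log(\ell+1))$. With probability at least $\um(R_S)/\binom m\ell$, the set $Z$ meets the conditions of Definition~\ref{def:verbatim}. There are at most $\binom n\ell$ such sets. By Lemma~\ref{lem:coding}, each is output with probability at most $2^{-\theta+O(\log(\theta+\ell))}$.
\end{proof}

Together with Item 1 of Theorem~\ref{thm:repair}, this shows that for $m=O(\ell)$ a discount of $\log\binom n\ell+O(\ell)$ bits, plus logarithmic terms, protects against uniform noise on every dataset. For $\theta=\ell(\Lambda-1)$, the extractor of Theorem~\ref{thm:verbatim} has length $\theta-\log\binom n\ell+O(\ell)$. The discount is therefore optimal up to these error terms.

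\subsection{Limitations}

Our false positives depend on the incompressibility requirement. Suppose that a fixed lossless compressor replaces $K$ in Definition~\ref{def:verbatim}, that $\cG$ is decidable, and that the baseline has no time bound. Then the relation is decidable, and by Theorem~\ref{thm:repair} noise contains only logarithmically many extractable bits. The extractor of Theorem~\ref{thm:verbatim} still succeeds, by the same counting argument. What changes is that the true baseline drops to about the length of this extractor. An auditor who estimates the baseline by compressing the extracted strings would thus reach the same wrong verdict.

We do not claim that the attacks of \cite{Car21,Car23} are spurious. In verbatim extraction, the discount of Lemma~\ref{lem:discount} is minor once each string contributes far more than $\log(mn)$ bits of complexity. Finally, the corrected baseline protects only against models that have a short sampler. It does not separate memorization from legitimate knowledge of a complicated data distribution.

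\begin{thebibliography}{99}
\small

\bibitem{BM} Y.~Blau and T.~Michaeli. Rethinking lossy compression: The rate-distortion-perception tradeoff. In \emph{ICML}, 2019.

\bibitem{Car21} N.~Carlini et al. Extracting training data from large language models. In \emph{USENIX Security}, 2021.

\bibitem{Car23} N.~Carlini et al. Extracting training data from diffusion models. In \emph{USENIX Security}, 2023.

\bibitem{CZ} E.~Chattopadhyay and D.~Zuckerman. Explicit two-source extractors and resilient functions. \emph{Annals of Mathematics}, 189(3), 2019.

\bibitem{CXY} X.~Che, D.~Xu and S.~Yuan. Memorization is not extraction: Tight differential-privacy bounds and audit blind spots. arXiv:2608.27782, 2026.

\bibitem{CKM} E.~Cohen, H.~Kaplan, Y.~Mansour, S.~Moran, K.~Nissim, U.~Stemmer and E.~Tsfadia. Data reconstruction: When you see it and when you don't. arXiv:2405.15753, 2024.

\bibitem{Coo} A.~F.~Cooper et al. Extractable memorization from first principles. arXiv:2607.12649, 2026.

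\bibitem{EK} A.~El~Gamal and Y.-H.~Kim. \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{EL} S.~Epstein and L.~A.~Levin. Sets have simple members. arXiv:1107.1458, 2011.

\bibitem{HWG} Y.~Hamdi, A.~B.~Wagner and D.~G\"und\"uz. The rate-distortion-perception trade-off with algorithmic realism. 2025.

\bibitem{KMNS} H.~Kaplan, Y.~Mansour, K.~Nissim and U.~Stemmer. Bayesian perspective on memorization and reconstruction. arXiv:2505.23658, 2025.

\bibitem{LEX} R.~Liu, D.~Evans and L.~Xiong. Beyond indistinguishability: Measuring extraction risk in LLM APIs. arXiv:2604.18697, 2026.

\bibitem{LOZ} Z.~Lu, I.~C.~Oliveira and M.~Zimand. Optimal coding theorems in time-bounded Kolmogorov complexity. In \emph{ICALP}, 2022.

\bibitem{Mor} J.~X.~Morris et al. How much do language models memorize? arXiv:2505.24832, 2025.

\bibitem{SLY} N.~Saldi, T.~Linder and S.~Y\"uksel. Output constrained lossy source coding with limited common randomness. \emph{IEEE Transactions on Information Theory}, 61(9), 2015.

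\bibitem{SFM} A.~Schwarzschild, Z.~Feng, P.~Maini, Z.~C.~Lipton and J.~Z.~Kolter. Rethinking LLM memorization through the lens of adversarial compression. In \emph{NeurIPS}, 2024.

\bibitem{TA} L.~Theis and E.~Agustsson. On the advantages of stochastic encoders. arXiv:2102.09270, 2021.

\bibitem{TW} H.~Tyagi and S.~Watanabe. Strong converse using change of measure arguments. \emph{IEEE Transactions on Information Theory}, 66(2), 2020.

\bibitem{VV} N.~K.~Vereshchagin and P.~M.~B.~Vit\'anyi. Rate distortion and denoising of individual data using Kolmogorov complexity. \emph{IEEE Transactions on Information Theory}, 56(7), 2010.

\bibitem{Wag} A.~B.~Wagner. The rate-distortion-perception tradeoff: The role of common randomness. arXiv:2202.04147, 2022.

\bibitem{Yan} Z.~Yan, F.~Wen, R.~Ying, C.~Ma and P.~Liu. On perceptual lossy compression: The cost of perceptual reconstruction and an optimal training framework. In \emph{ICML}, 2021.

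\end{thebibliography}

\end{document}
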